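\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[in]{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\lse}{lse}

\begin{document}

\title{\textbf{Entropy regularization reduces policy optimization\\ to supervised learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

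\begin{abstract}
Finite-time guarantees for neural actor-critic methods typically require a network that stays near its initialization, represents the Q-function of every iterate, and is trained on data that cover the optimal policy. In this paper, we show that entropy regularization and a simulator make all three requirements unnecessary. For an arbitrary policy class that contains the regularized optimal policy, we reduce policy optimization in an episodic Markov decision process with arbitrary transitions to the one-step problem of learning a member of the class, uniformly over states, from noisy queries. The reduction is black-box, multiplies the number of samples by at most $2H^2$ for horizon $H$, and has a converse. Consequently, if the optimal policy is a two-layer ReLU network with arbitrary bounded weights, it can be found in polynomial time, with no assumption on value functions or coverage. Without regularization, the analogous reduction is known to fail even for linear classes. The main tool is a critic that turns a moderately accurate policy into an \emph{exactly unbiased} estimate of the \emph{optimal} Q-function at the expected cost of two rollouts. For discounted problems, the reduction holds when the class contains the optimal policies along a temperature schedule, and we prove that one temperature is not enough. Under a distribution mismatch condition, however, representing the optimal Q-function at one temperature suffices in the kernel regime.
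\end{abstract}

\tableofcontents

\section{Introduction}

Reinforcement learning (RL) in a Markov decision process (MDP) with a large state space relies on a parametric policy, usually a neural network. Actor-critic methods train this network on value estimates supplied by a critic. Natural policy gradient \cite{kakade} and soft actor-critic \cite{sac} are standard examples, and they are commonly run with an entropy bonus.

The hope behind these methods is that a network which can \emph{represent} the optimal policy can also \emph{learn} it. Existing theory asks for much more. Cayci, He and Srikant \cite{chs} proved a finite-time bound for entropy-regularized natural actor-critic (NAC) with two-layer networks under three conditions. The weights remain in the neural tangent kernel (NTK) regime. The Q-function of every policy in the actor class lies in a structured subset of the kernel space. Finally, the sampling distribution covers the states visited by the optimal policy. They single out uniform approximation of all intermediate Q-functions as the key to global optimality. Without regularization, some condition of this kind is unavoidable: even with a simulator, an exactly linear optimal Q-function does not prevent exponential sample complexity \cite{was,wsg}.

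In this paper, we prove that the picture changes under entropy regularization. With a simulator, finding the optimal policy of a regularized episodic MDP is polynomially equivalent to learning a policy from the same class in a problem with no dynamics at all.

\subsection{Main Contributions}
Below, $H$ is the horizon, $A$ is the number of actions and $\lambda$ is the regularization parameter, or temperature.

\begin{itemize}
\item \textit{An unbiased critic for the optimal Q-function:} Given a policy within KL divergence $(120AH)^{-2}$ of the optimal one, a branching rollout returns an unbiased estimate of $Q^*_\lambda(s,a)$. It uses at most two rollouts on average, and its second moment is at most four times the usual Monte Carlo bound (Theorem \ref{thm:critic}). It involves no function approximation.

\item \textit{Equivalence with supervised learning:} Any algorithm that learns a policy class uniformly from noisy queries yields an RL algorithm for that class, and conversely (Theorem \ref{thm:main}). The learner only ever faces well-specified problems. The transitions are arbitrary, and no distribution mismatch coefficient appears.

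\item \textit{Polynomial time beyond the kernel regime:} If the optimal logits are two-layer ReLU networks, an $\epsilon$-optimal policy can be computed in time polynomial in the dimension, the width, the weight norm, $A$, $H$, $1/\lambda$ and $1/\epsilon$ (Theorem \ref{thm:relu}). The neurons need not be linearly independent, separated, or close to an initialization.

\item \textit{Discounted problems at a single temperature:} In the discounted case, the results above need the optimal policies along a temperature schedule to be representable. We show that the final temperature alone does not suffice (Proposition \ref{prop:lower}). If the initial distribution covers the optimal policy, it does suffice that the single function $Q_\lambda^*$ lie in the NTK class (Theorem \ref{thm:single}).
\end{itemize}

\subsection{Related Work}

\textit{Neural actor-critic methods:} Global guarantees in the NTK regime were given in \cite{wang,chs}, and the rates were later improved \cite{gaur,naskar}. These analyses control the approximation error at every iterate, and they use a mismatch coefficient or a transfer error in the sense of \cite{aklm}. Kernel methods cannot efficiently approximate even one unknown ReLU neuron \cite{ys}.

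\textit{Representing only the optimum:} For unregularized MDPs, exponential lower bounds hold when only the optimal policy \cite{du} or only the optimal Q-function \cite{was,wsg} is representable. Backward policy fitting \cite{psdp} can amplify errors exponentially in this situation \cite{kls}. A minimum gap between the best and second-best actions restores tractability with a simulator \cite{du}. We assume no gap.

\textit{Role of regularization:} The loss of a nearly optimal regularized policy is quadratic in its error. This fact underlies the local quadratic convergence of soft policy iteration \cite{cen}. Grill et al.\ \cite{grill} linearize the soft maximum at a preliminary estimate to plan with $\tilde O(\epsilon^{-4})$ samples; see also \cite{mrz}. Our critic combines their linearization with randomized multilevel debiasing \cite{rg,bg}. Unbiased estimators of nested expectations were known for a fixed nesting depth \cite{sw}. We show that a good policy makes the recursion subcritical and keeps its variance bounded at every depth. Our temperature schedule follows the natural policy gradient flow, by the characterization in \cite{mc}. Theorem \ref{thm:single} builds on approximate linear programming \cite{dfvr,dfm}. Soft Q-learning under partial coverage was analyzed in \cite{ukls}, with a second function class for the dual variable.

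\textit{Learning from queries:} Recovering ReLU networks from gradient jumps along a random line is due to \cite{milli,ckm}, and Lemma \ref{lem:relu} is a noise-tolerant version of that method. General activations are treated in \cite{liu}. Using a learned solution at one level to answer a learner's queries at the next is an idea from complexity theory \cite{iw}.

Besides \cite{chs}, two works are closest to ours. Foster, Mhammedi and Rohatgi \cite{fmr} showed that a \emph{linear} regularized optimal Q-function can be learned efficiently with resets, so the observation that regularization circumvents the linear lower bounds is theirs. Huang et al.\ \cite{huang} studied two-layer ReLU networks with a simulator. They require a well-conditioned weight matrix with at most $d$ neurons and, for stochastic transitions, either completeness or a gap. Section \ref{subsec:comparison} gives a comparison.

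\subsection{Notation}
We write $\cH$ for entropy, $\KL$ for Kullback--Leibler divergence and $(t)_+=\max\{t,0\}$. For $x\in\bR^A$, let $\lse(x)=\log\sum_ae^{x_a}$, and let $p_x=\nabla\lse(x)$ be the softmax distribution. Running time counts operations on real numbers, including elementary functions and random draws.

\section{Background and Problem Setting}

\subsection{Markov Decision Processes}
The MDP has a measurable state space $\cS$, an action set $\cA$ of size $A\ge2$, and an unknown transition kernel $P$. Rewards are random, with mean $r(s,a)$ and second moment at most $1$. We fix a set $\cS^\circ\subseteq\cS$ in which every transition lands; one may always take $\cS^\circ=\cS$. We treat two settings together.
\begin{itemize}
\item \textit{Episodic:} there are $H$ stages and $\gamma=1$. Transitions, rewards, policies and values may depend on the stage, which we suppress in the notation. All quantities vanish after stage $H$.
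\item \textit{Discounted:} $\gamma\in(0,1)$ and $H=1/(1-\gamma)$.
\end{itemize}

\textbf{Regularized value functions:} For a policy $\pi$ and $\lambda>0$, let
\[
V_\lambda^\pi(s)=\bE^\pi\Big[\sum_{t\ge0}\gamma^t\big(r_t+\lambda\cH(\pi(\cdot|s_t))\big)\Big|s_0=s\Big],\qquad
Q^\pi_\lambda(s,a)=r(s,a)+\gamma\bE_{s'\sim P(\cdot|s,a)}V_\lambda^\pi(s').
\]
Let $V^*_\lambda$ and $Q^*_\lambda$ be the suprema over $\pi$, and let $x^*(s)=Q^*_\lambda(s,\cdot)/\lambda$ be the vector of optimal logits. It is standard \cite{cen} that $V_\lambda^*(s)=\lambda\lse(x^*(s))$ and that the optimal policy is $\pi^*_\lambda(\cdot|s)=p_{x^*(s)}$. All value functions are bounded in absolute value by $\lambda\sigma_\lambda$, where
\[
\sigma_\lambda=H\Big(\frac1\lambda+\log A\Big).
\]

\textbf{Objective:} A policy is \emph{$\epsilon$-optimal} if $V^*_\lambda(s)-V^\pi_\lambda(s)\le\epsilon$ for every $s\in\cS^\circ$. Such a policy is $(\epsilon+\lambda H\log A)$-optimal in the unregularized MDP.

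\subsection{Policy Improvement under Entropy Regularization}
Every distribution $p$ on $\cA$ satisfies
\begin{equation}\label{eq:gibbs}
\KL(p\|p_x)=\lse(x)-\langle p,x\rangle-\cH(p).
\end{equation}
The Hessian of $\lse$ at $x$ is the quadratic form $v\mapsto\mathrm{Var}_{a\sim p_x}(v_a)$, which is at most $\min\{\frac12\|v\|_2^2,\|v\|_\infty^2\}$. Since $\KL(p_y\|p_x)=\lse(x)-\lse(y)-\langle p_y,x-y\rangle$, it follows that
\begin{equation}\label{eq:smooth}
\KL(p_y\|p_x)\le\min\Big\{\tfrac14\|x-y\|_2^2,\ \tfrac12\|x-y\|_\infty^2\Big\},\qquad \|p_x-p_y\|_2\le\tfrac12\|x-y\|_2 .
\end{equation}
We also use the following well-known form of the performance difference lemma.

\begin{lemma}\label{lem:pdl}
For a policy $\pi$, let $k_\pi(s)=\KL(\pi(\cdot|s)\|\pi_\lambda^*(\cdot|s))$. Then
\begin{align}
V^*_\lambda(s)-V_\lambda^\pi(s)&=\lambda\,\bE^\pi\Big[\sum_{t\ge0}\gamma^tk_\pi(s_t)\Big|s_0=s\Big],\label{eq:gap}\\
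\frac{Q_\lambda^*(s,a)}{\lambda}&=\bE^\pi\Big[\sum_{t\ge0}\gamma^t\frac{r_t}{\lambda}+\sum_{t\ge1}\gamma^t\big(\cH(\pi(\cdot|s_t))+k_\pi(s_t)\big)\Big|s_0=s,a_0=a\Big].\label{eq:qstar}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs}, $V^*_\lambda(s)-V^\pi_\lambda(s)=\lambda k_\pi(s)+\sum_a\pi(a|s)(Q^*_\lambda-Q^\pi_\lambda)(s,a)$. Moreover, $(Q^*_\lambda-Q^\pi_\lambda)(s,a)=\gamma\bE_{s'}(V^*_\lambda-V^\pi_\lambda)(s')$. Iterating these two identities gives both claims.
\end{proof}

\section{Actor-Critic with an Unbiased Critic}

We work with the standard generative model.

\begin{assumption}[Sampling oracle]\label{as:oracle}
For any chosen $(s,a)\in\cS\times\cA$, and any chosen stage in the episodic setting, the simulator returns an independent sample of the reward and the next state.
\end{assumption}

\subsection{Actor and Supervised Policy Fitting}
The actor may be any algorithm for the following problem, in which there are no dynamics.

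\begin{definition}[Learner]\label{def:learner}
Let $\Pi$ be a class of maps from $\cS$ to distributions on $\cA$. Let $F:\cS\times\cA\to\bR$ be an unknown function such that $s\mapsto p_{F(s,\cdot)}$ belongs to $\Pi$. A query at $(s,a)$ returns an independent label with mean $F(s,a)$ and second moment at most $\sigma^2$. A \emph{$(\sigma,\kappa,\delta)$-learner} for $\Pi$ makes queries and, with probability at least $1-\delta$, returns a policy $\widehat\pi$ such that
\[
\sup_{s\in\cS^\circ}\KL\big(\widehat\pi(\cdot|s)\,\|\,p_{F(s,\cdot)}\big)\le\kappa .
\]
\end{definition}

The output need not lie in $\Pi$. We stop a learner when it reaches its query or time bound, so these bounds hold whatever labels it receives. Set
\begin{equation}\label{eq:params}
\kappa_0=\frac1{(120AH)^2},\qquad \kappa=\min\Big\{\frac{\kappa_0}4,\frac{\epsilon}{\lambda H}\Big\},\qquad
T=\begin{cases}H&\text{(episodic)},\\ \lceil240AH^2/\lambda\rceil&\text{(discounted)}.\end{cases}
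\end{equation}
In the discounted setting, the temperature schedule is $\lambda_t=\lambda T/t$ for $t=1,\dots,T$.

\begin{algorithm}[ht]
\caption{Entropy-regularized actor-critic}\label{alg:main}
\textbf{Input:} a $(2\sigma_\lambda,\kappa,\delta/T)$-learner for $\Pi$.

\smallskip
\textbf{Episodic setting:} For $h=H,\dots,1$, run the learner and call its output $\pi_h$. Answer each query $(s,a)$ with $\texttt{Critic}(s,a;(\pi_{h+1},\dots,\pi_H),\lambda)$, started at stage $h$. Return $(\pi_1,\dots,\pi_H)$.

\smallskip
\textbf{Discounted setting:} Let $\pi_0$ be uniform. For $t=1,\dots,T$, run the learner and call its output $\pi_t$. Answer each query $(s,a)$ with $\texttt{Critic}(s,a;\pi_{t-1},\lambda_t)$. Return $\pi_T$.
\end{algorithm}

\begin{remark}[Relation to NAC]
If the critic estimated $Q^\pi_\lambda/\lambda$, each round would be a step of soft policy iteration, which is regularized natural policy gradient with its largest step-size \cite{cen}. The target would then depend on the errors of the current policy, and it need not be representable. Our critic removes this dependence.
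\end{remark}

\subsection{Critic and Branching Rollouts}
By \eqref{eq:qstar}, an ordinary rollout lacks only the terms $k_\pi(s_t)$. To estimate them, define for a state $s$ and $x,y\in\bR^A$
\begin{equation}\label{eq:gain}
\Gamma_s(y,x)=\langle p_y-\pi(\cdot|s),x\rangle+\cH(p_y)-\cH(\pi(\cdot|s))=\KL(\pi(\cdot|s)\|p_x)-\KL(p_y\|p_x).
\end{equation}
This is the gain from replacing $\pi(\cdot|s)$ by $p_y$ when the action values are $x$. It is affine in $x$, and it equals $k_\pi(s)$ at $y=x=x^*(s)$. For $\ell\ge0$, let
\[
N_\ell=2^\ell\Big\lceil\frac{4A\sigma_\lambda^2}{\kappa_0}\Big\rceil,\qquad \alpha_\ell=\frac{2^{-3\ell/2}}{60AN_0}.
\]

\begin{algorithm}[ht]
\caption{$\texttt{Critic}(s,a;\pi,\lambda)$}\label{alg:critic}
\begin{enumerate}
\item Draw $\tau$ with $\bP(\tau=t)=\gamma^t/H$, where $0\le t<H$ (episodic) or $t\ge0$ (discounted).
\item Start from $(s_0,a_0)=(s,a)$, follow $\pi$, and observe $s_\tau$ and $r_\tau$. If the episode ends before time $\tau$, return $0$. If $\tau=0$, return $Hr_0/\lambda$.
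\item With probability $1-\sum_\ell\alpha_\ell$, set $Z=0$ and go to Step 6. Otherwise select a level, so that level $\ell$ has overall probability $\alpha_\ell$.
\item Using independent calls to $\texttt{Critic}(s_\tau,a';\pi,\lambda)$, form coordinate $a'$ of the following vectors, for each $a'\in\cA$:
\begin{itemize}
\item $\bar x$, the average of $N_\ell$ calls;
\item $y_\ell$, the median of five averages of $N_\ell$ calls each;
\item if $\ell\ge1$, also $y_{\ell-1}$, the median of five averages of $N_{\ell-1}$ calls each.
\end{itemize}
\item Set $Z=D_\ell/\alpha_\ell$, where $D_0=\Gamma_{s_\tau}(y_0,\bar x)$ and $D_\ell=\Gamma_{s_\tau}(y_\ell,\bar x)-\Gamma_{s_\tau}(y_{\ell-1},\bar x)$ for $\ell\ge1$.
\item Return $H\big(r_\tau/\lambda+\cH(\pi(\cdot|s_\tau))+Z\big)$.
\end{enumerate}
\end{algorithm}

\section{Main Results: Sample and Computational Complexity}

\subsection{Unbiasedness of the Critic}

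\begin{theorem}[Unbiased estimation of $Q^*_\lambda$]\label{thm:critic}
For every policy $\pi$, Algorithm \ref{alg:critic} terminates almost surely. In expectation, it makes at most $2$ rollouts and at most $2H$ simulator calls. Suppose in addition that
\begin{equation}\label{eq:basin}
\bE_{s'\sim P(\cdot|\tilde s,\tilde a)}\big[k_\pi(s')^2\big]\le\kappa_0^2
\end{equation}
for every pair $(\tilde s,\tilde a)$; in the episodic setting, this is needed only from the stage of the query onward. Then the output $X$ satisfies
\[
\bE X=Q^*_\lambda(s,a)/\lambda,\qquad \bE X^2\le4\sigma_\lambda^2 .
\]
\end{theorem}

In particular, $\sup_{s\in\cS^\circ}k_\pi(s)\le\kappa_0$ is sufficient. This threshold depends neither on $\lambda$ nor on the accuracy that is eventually required. A first consequence needs no policy class.

\begin{corollary}[Planning at the Monte Carlo rate]\label{cor:plan}
In every discounted MDP and for $\epsilon\le1$, the value $V^*_\lambda(s)$ can be estimated with root mean square error $\epsilon$ from $c/\epsilon^2$ expected simulator calls, where $c$ depends only on $\gamma,\lambda$ and $A$.
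\end{corollary}

This improves the exponent $4$ of \cite{grill}. The exponent $2$ is optimal, since the problem contains mean estimation. The constant $c$ is not polynomial in $H$.

\subsection{Global Optimality for an Arbitrary Policy Class}

\begin{assumption}[Realizability of the optimal policy]\label{as:real}
In the episodic setting, each stage of $\pi_\lambda^*$ belongs to $\Pi$. In the discounted setting, $\pi^*_{\lambda_t}\in\Pi$ for $t=1,\dots,T$.
\end{assumption}

The next theorem is the main result of the paper.

\begin{theorem}[Reduction to supervised learning]\label{thm:main}
Let Assumptions \ref{as:oracle} and \ref{as:real} hold, and let $\kappa$ and $T$ be as in \eqref{eq:params}. Suppose that $\Pi$ has a $(2\sigma_\lambda,\kappa,\delta/T)$-learner that makes at most $n$ queries. Then Algorithm \ref{alg:main} returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its expected number of simulator calls is at most
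\[
2HTn,\qquad\text{which is }2H^2n\text{ in the episodic setting.}
\]
Apart from the $T$ runs of the learner, it uses $O(A)$ operations and $O(1)$ policy evaluations per simulator call.

Conversely, any algorithm for the episodic problem over $\Pi$ with $H=1$, temperature $1/\sigma$, accuracy $\kappa/\sigma$ and failure probability $\delta$ is a $(\sigma,\kappa,\delta)$-learner for $\Pi$.
\end{theorem}

Thus regularized episodic RL over $\Pi$ takes polynomially many samples, or polynomial time, exactly when the problem in Definition \ref{def:learner} does.

\begin{remark}[The dynamics are unrestricted]
Take any kernel $P$, any $\pi\in\Pi$ and any bounded function $b$ of the state. The mean reward
\[
r(s,a)=\lambda\log\pi(a|s)+b(s)-\gamma\bE_{s'\sim P(\cdot|s,a)}b(s')
\]
gives $\pi^*_\lambda=\pi$ and $V^*_\lambda=b$. Hence, apart from the bound on rewards, $\pi_\lambda^*\in\Pi$ restricts neither the transitions nor the optimal value function.
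\end{remark}

\begin{remark}[Regularization is essential]
Consider log-linear policies with $d$ known features. Regression on a near-optimal design for the feature differences uses $\tilde O(d)$ points and magnifies errors by at most $\sqrt{2d}$ \cite{lsw}. With median-of-means estimates and \eqref{eq:smooth}, this gives $n=\tilde O(d^2\sigma_\lambda^2/\kappa)$. Theorem \ref{thm:main} then yields the episodic sample complexity
\[
\tilde O\big(d^2H^2\sigma_\lambda^2(A^2H^2+\lambda H/\epsilon)\big).
\]
For $\lambda=0$ and linear $Q^*$, the one-step problem is equally easy. Yet the multi-step problem needs $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ simulator calls, even with polynomially many actions \cite{wsg}.
\end{remark}

\subsection{Neural Network Policies in Polynomial Time}
Let $\cN(m,B)$ be the class of two-layer ReLU networks
\[
g(s)=\sum_{i=1}^mc_i\big(\langle w_i,s\rangle+b_i\big)_+,\qquad \|w_i\|_2=1,\quad|b_i|\le1,\quad\sum_{i=1}^m|c_i|\le B .
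\]
We call $\pi$ an \emph{$(m,B,\zeta)$-network policy} if $\pi(\cdot|s)=p_{F(s,\cdot)}$, where each $F(\cdot,a)$ is within $\zeta$ of some $g_a\in\cN(m,B)$ uniformly on $\cS$.

\begin{theorem}[Two-layer ReLU policies]\label{thm:relu}
There is a polynomial $\mathsf p$ in $d,m,B,A,H,1/\lambda,1/\epsilon,1/\delta$ with the following property. Let $\lambda\le1$, let $\cS^\circ$ be the unit ball of $\bR^d$, and suppose that the optimal policies in Assumption \ref{as:real} are $(m,B,1/\mathsf p)$-network policies. Assume that either
\begin{enumerate}
\item[(i)] $\cS=\cS^\circ$ and the networks have no biases, or
\item[(ii)] $\cS$ contains the ball of radius $\mathsf p$.
\end{enumerate}
Then, under Assumption \ref{as:oracle}, an $\epsilon$-optimal policy can be computed with probability at least $1-\delta$, in expected time polynomial in the same parameters. Its logits are two-layer ReLU networks.
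\end{theorem}

Case (i) has the bounded inputs and bias-free neurons of \cite{chs}, with one output for each action. The weights are arbitrary and unknown.

\begin{remark}[Other activations]
Liu \cite{liu} considers sums of Lipschitz ridge functions on $\bR^d$ whose directions are separated by an inverse polynomial angle. He shows that they can be approximated uniformly on a ball, in polynomial time, from queries of inverse polynomial accuracy. His theorem can replace Lemma \ref{lem:relu} in our proof. Hence Theorem \ref{thm:relu} also holds when $\cS=\bR^d$ and the logit differences are such sums, with arbitrary Lipschitz activations.
\end{remark}

\subsection{Discounted Problems at a Single Temperature}\label{subsec:single}
In the discounted setting, Assumption \ref{as:real} cannot be weakened to $\pi^*_\lambda\in\Pi$.

\begin{proposition}\label{prop:lower}
For every $d\ge2$, there is a family of discounted MDPs with $A=d+1$, $H=2d+2$ and $\lambda=1/(4H\log A)$ with the following properties. The class of their optimal policies $\pi_\lambda^*$ has a $(\sigma,0,\delta)$-learner that makes $O(d(1+\sigma^2)\log(d/\delta))$ queries. Every algorithm that makes at most $N$ simulator calls has, on some member of the family, probability at most $(N+1)2^{-d}$ of returning a $\frac1{16}$-optimal policy.
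\end{proposition}

In the kernel regime, coverage removes this obstacle. Let $\mu$ be an initial distribution that we can sample, and let $d_\mu^\pi=(1-\gamma)\sum_t\gamma^t\bP^\pi(s_t\in\cdot\,|s_0\sim\mu)$.

\begin{assumption}[Mismatch and realizability of $Q^*_\lambda$]\label{as:single}
We have $d_\mu^{\pi^*_\lambda}\le C\mu$ for a known $C$. For a known feature map with $\|\phi(s,a)\|_2\le1$ and a known $R$, some $u^*$ with $\|u^*\|_2\le R$ satisfies $\sup_{s,a}|\langle\phi(s,a),u^*\rangle-Q_\lambda^*(s,a)|\le\zeta$.
\end{assumption}

Let $Q_u=\langle\phi,u\rangle$, $V_u(s)=\lambda\lse(Q_u(s,\cdot)/\lambda)$ and $\pi_u(\cdot|s)=p_{Q_u(s,\cdot)/\lambda}$. Draw $s\sim\mu$, and for each action draw $n$ transitions $(r_{a,j},s'_{a,j})$ from $(s,a)$. These samples define the loss
\begin{equation}\label{eq:loss}
\widehat L(u)=(1-\gamma)V_u(s)+C\max_{a\in\cA}\Big(\frac1n\sum_{j=1}^n\big(r_{a,j}+\gamma V_u(s'_{a,j})\big)-Q_u(s,a)\Big)_+ .
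\end{equation}

\begin{theorem}[A single temperature under distribution mismatch]\label{thm:single}
Let Assumptions \ref{as:oracle} and \ref{as:single} hold. Starting from $0$, run $N$ steps of stochastic subgradient descent on \eqref{eq:loss}, with step-size $R/(3C\sqrt N)$ and projection onto $\{\|u\|_2\le R\}$. The average iterate $\bar u$ satisfies
\[
\bE\big[V^*_\lambda(\mu)-V_\lambda^{\pi_{\bar u}}(\mu)\big]\le16H^2\sigma_\lambda C\Big(\frac{3R}{\sqrt N}+\lambda\sigma_\lambda\sqrt{\frac An}+3\zeta\Big),
\]
where $V(\mu)=\bE_{s\sim\mu}V(s)$.
\end{theorem}

Suppose that $Q^*_\lambda$ lies in the NTK class $\mathcal F_{\bar\nu}$ of \cite{chs}, and let $\phi$ be the tangent features of their network of width $m$. With high probability, we can take $R=\bar\nu$ and $\zeta=\tilde O(\bar\nu\sqrt{d/m})$ \cite[Lemma 6]{chs}. The linearized network therefore needs width $\tilde O(\epsilon^{-2})$ and $O(\epsilon^{-4})$ samples. No Q-function other than $Q^*_\lambda$ has to be approximated.

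\subsection{Comparison With Prior Works}\label{subsec:comparison}
Table \ref{tab:comparison} summarizes the assumptions. We point out the main differences.
\begin{itemize}
\item Theorem \ref{thm:main} applies to every learnable class, and it assumes nothing about value functions. To our knowledge, Theorem \ref{thm:relu} is the first polynomial-time guarantee for two-layer network policies under stochastic transitions that needs no completeness, gap or coverage condition.
\item The bound in \cite{chs} requires $\tilde O(\epsilon^{-5})$ samples and actor width $\tilde O(\epsilon^{-4})$. It contains the inverse of the smallest action probability, which is bounded there by an exponential in $R/\lambda$. All bounds in Theorems \ref{thm:critic}--\ref{thm:single} depend polynomially on $1/\lambda$.
\item Our sampling model is stronger than those of \cite{chs,fmr}. Theorems \ref{thm:main} and \ref{thm:relu} query chosen states, as does \cite{huang}. Theorem \ref{thm:single} only resamples transitions from states drawn from $\mu$. Its mismatch condition is the sufficient condition given in \cite{chs} for their Assumption 4.
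\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{1.9cm}||p{3.9cm}|p{4.1cm}|p{1.6cm}|p{2cm}|}
\hline
Paper&What must be representable&Function class&Mismatch condition&Sampling\\
\hline
\cite{chs}&$Q^\pi_\lambda$ for all actor policies&NTK&Yes&On-policy\\
\cite{huang}&All $Q^\pi$, all Bellman backups, or $Q^*$ with a gap ($\lambda=0$)&ReLU, width at most $d$, well-conditioned&No&Chosen states\\
\cite{fmr}&$Q_\lambda^*$&Linear&No&Resets\\
Theorem \ref{thm:main}&Optimal policy&Any learnable class&No&Chosen states\\
Theorem \ref{thm:relu}&Optimal policy&ReLU, any width and weights&No&Chosen states\\
Theorem \ref{thm:single}&$Q_\lambda^*$&NTK&Yes&Resets\\
\hline
\end{tabular}
\caption{Assumptions for global optimality under stochastic transitions. For discounted problems, ``optimal policy'' refers to the whole schedule in Assumption \ref{as:real}.}
\label{tab:comparison}
\end{table}

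\section{Finite-Time Analysis}

\subsection{Analysis of the Critic}
Let $v=4\sigma_\lambda^2$. We first analyze one step of the recursion. The correction $Z$ is rarely computed, so it carries a large weight. Its variance is nevertheless small, because both the value and the gradient of $x\mapsto\KL(\pi(\cdot|s)\|p_x)$ are small at $x^*(s)$.

\begin{lemma}[One step of the recursion]\label{lem:step}
Suppose that \eqref{eq:basin} holds. Suppose also that the recursive calls in Step 4 are replaced by independent random variables with the correct means $Q^*_\lambda(s_\tau,a')/\lambda$ and second moments at most $v$. Then the output $X$ has mean $Q_\lambda^*(s,a)/\lambda$ and second moment at most $v$.
\end{lemma}

\begin{proof}
Condition on a rollout that reaches Step 3. Write $x^*=x^*(s_\tau)$, $k=k_\pi(s_\tau)$, $\Gamma=\Gamma_{s_\tau}$ and
\[
u_\ell=Av/N_\ell\le2^{-\ell}\kappa_0 .
\]

\textbf{1. Accuracy of $y_\ell$.} If the median of five averages deviates from their common mean by more than $t\sqrt{v/N_\ell}$, then so do three of the averages. By Chebyshev's inequality, this has probability at most $10t^{-6}$. Since $\int_0^\infty4t^3\min\{1,10t^{-6}\}\,dt=3\cdot10^{2/3}<14$, each coordinate of $y_\ell-x^*$ has fourth moment at most $14(v/N_\ell)^2$. Therefore
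\begin{equation}\label{eq:pilot}
\bE\|y_\ell-x^*\|_2^4\le14u_\ell^2,\qquad\bE\|y_\ell-x^*\|_2^2\le4u_\ell .
\end{equation}
Let $\Delta_\ell=\KL(p_{y_\ell}\|p_{x^*})\ge0$. By \eqref{eq:smooth} and \eqref{eq:pilot}, $\bE\Delta_\ell^2\le u_\ell^2$.

\textbf{2. Mean.} The map $\Gamma(y,\cdot)$ is affine, and $\bar x$ is unbiased and independent of $y_\ell$ and $y_{\ell-1}$. By \eqref{eq:gain}, the conditional mean of $D_0$ given $y_0$ is $k-\Delta_0$. For $\ell\ge1$, the conditional mean of $D_\ell$ given $(y_\ell,y_{\ell-1})$ is $\Delta_{\ell-1}-\Delta_\ell$. The law of $y_\ell$ is the same at levels $\ell$ and $\ell+1$, so the expectations telescope:
\[
\bE Z=\sum_{\ell\ge0}\bE D_\ell=k-\lim_{\ell\to\infty}\bE\Delta_\ell=k .
\]
The next step shows that $\sum_\ell\bE|D_\ell|<\infty$, which justifies the first equality. Averaging over the rollout and using \eqref{eq:qstar} gives $\bE X=Q^*_\lambda(s,a)/\lambda$.

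\textbf{3. Second moment of each level.} The coordinates of $\bar x$ are independent, and each has variance at most $v/N_\ell=u_\ell/A\le u_\ell/2$. For $\ell\ge1$, the coefficient of $\bar x$ in $D_\ell$ is $p_{y_\ell}-p_{y_{\ell-1}}$. By \eqref{eq:smooth}, \eqref{eq:pilot} and $u_{\ell-1}=2u_\ell$, its expected squared norm is at most $\frac12(4u_\ell+8u_\ell)=6u_\ell$. As $\Delta_\ell$ and $\Delta_{\ell-1}$ are nonnegative,
\[
\bE D_\ell^2\le\bE\Delta_\ell^2+\bE\Delta_{\ell-1}^2+3u_\ell^2\le8u_\ell^2\le8\cdot4^{-\ell}\kappa_0^2 .
\]
For $\ell=0$, the coefficient is $p_{y_0}-\pi(\cdot|s_\tau)$. The vector $w=p_{x^*}-\pi(\cdot|s_\tau)$ sums to zero, so Pinsker's inequality gives $\|w\|_2^2\le\frac12\|w\|_1^2\le k$. Hence $\bE\|p_{y_0}-\pi(\cdot|s_\tau)\|_2^2\le2k+2u_0$, and
\[
\bE D_0^2\le k^2+u_0^2+(k+u_0)u_0 .
\]

\textbf{4. Second moment of the output.} Now average over the rollout, with $Z=0$ and $k=0$ if Step 3 is not reached. For $\tau\ge1$, the state $s_\tau$ is the result of a transition. Thus \eqref{eq:basin} gives $\bE k^2\le\kappa_0^2$, and the bound on $\bE D_0^2$ averages to at most $4\kappa_0^2$. Using $\sum_\ell2^{-\ell/2}<3.42$ and $N_0\le2Av/\kappa_0$, we obtain
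\[
\bE Z^2\le\sum_{\ell\ge0}\frac{8\cdot4^{-\ell}\kappa_0^2}{\alpha_\ell}\le8\cdot3.42\cdot60\,AN_0\kappa_0^2\le3300A^2\kappa_0v\le\frac{\sigma_\lambda^2}{H^2}.
\]
The variable $X-HZ$ has $L^2$ norm at most $H(1/\lambda+\log A)=\sigma_\lambda$. By the triangle inequality, $\bE X^2\le(2\sigma_\lambda)^2=v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critic}]
At level $\ell$, Step 4 makes at most $A(1+5+\frac52)N_\ell$ recursive calls. For any policy, the expected number of children of a call is therefore at most
\[
\sum_{\ell\ge0}8.5AN_\ell\alpha_\ell\le\frac{8.5\cdot3.42}{60}<\frac12 .
\]
Hence the expected number of calls at depth $j$ is at most $2^{-j}$. The recursion tree is finite almost surely, and its expected size is at most $2$. Each call makes at most $\tau+1$ simulator calls of its own, with a fresh $\tau$, and $\bE[\tau+1]\le H$. This proves the cost bounds.

Let $X^{(j)}$ be the output when every call at depth $j$ is replaced by the exact value of $Q_\lambda^*/\lambda$. The constant $X^{(0)}$ has the correct mean, and its square is at most $v$. By Lemma \ref{lem:step} and induction on $j$, every $X^{(j)}$ has the correct mean and second moment at most $v$. Couple all these variables by using the same random choices. Then $X^{(j)}=X$ once $j$ exceeds the depth of the tree, so $X^{(j)}\to X$ almost surely. Fatou's lemma gives $\bE X^2\le v$. The sequence is bounded in $L^2$, hence uniformly integrable, so $\bE X=\lim_j\bE X^{(j)}=Q^*_\lambda(s,a)/\lambda$.
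\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plan}]
We obtain the initial policy by sparse sampling \cite{kmn}. Put $q=\lambda\sigma_\lambda$ and $\widehat Q_0=0$. Let $\widehat Q_{j+1}(s,a)$ be the average of $n$ independent copies of $r+\gamma\lambda\lse(\widehat Q_j(s',\cdot)/\lambda)$, clipped to $[-q,q]$. Separating bias from fluctuation shows that $e_j=\sup_s\bE\|\widehat Q_j(s,\cdot)-Q^*_\lambda(s,\cdot)\|_\infty$ satisfies
\[
e_{j+1}\le\gamma e_j+2q\sqrt{A/n}.
\]
The divergence $k$ of $p_{\widehat Q_j(s,\cdot)/\lambda}$ from $\pi^*_\lambda(\cdot|s)$ is at most $2\|\widehat Q_j(s,\cdot)-Q^*_\lambda(s,\cdot)\|_\infty/\lambda\le4\sigma_\lambda$. Thus $\bE k^2\le8\sigma_\lambda e_j/\lambda\le\kappa_0^2$ for some $j$ and $n$ that depend only on $\gamma,\lambda,A$.

Append to each new state the fresh randomness that this procedure uses there. This leaves $Q^*_\lambda$ unchanged and turns the procedure into a policy that satisfies \eqref{eq:basin} and has constant evaluation cost. Average $\lceil4Aq^2/\epsilon^2\rceil$ outputs of the critic for each action, and apply $\lambda\lse$ to the resulting vector. Theorem \ref{thm:critic} and the Lipschitz continuity of $\lse$ give the claim.
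\end{proof}

\subsection{Analysis of the Actor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $Tn$ queries, so the cost bounds follow from Theorem \ref{thm:critic}. Call a round \emph{successful} if its output has divergence at most $\kappa$ from the optimal policy of that round at every state of $\cS^\circ$. We show that \eqref{eq:basin} holds in a round whenever all earlier rounds were successful. By Theorem \ref{thm:critic} and Assumption \ref{as:real}, the labels then meet Definition \ref{def:learner} with $\sigma=2\sigma_\lambda$, since $\sigma_{\lambda_t}\le\sigma_\lambda$. The round is therefore successful with conditional probability at least $1-\delta/T$.

\textbf{1. Episodic setting.} At stage $h$, condition \eqref{eq:basin} involves only $\pi_{h+1},\dots,\pi_H$. It holds because $\kappa\le\kappa_0$, and it is vacuous for $h=H$.

\textbf{2. Discounted setting.} The optimal logit $Q^*_{1/\beta}(s,a)\cdot\beta$ is the supremum over policies of $\beta$ times the expected return plus the expected discounted entropy. Returns are bounded by $H$, so this supremum is $H$-Lipschitz in $\beta\ge0$. At $\beta=0$ it is constant in $(s,a)$, and its softmax is the uniform policy $\pi_0$. Let $x_t$ be the vector of optimal logits at a given state of $\cS^\circ$ for $\beta=t/(\lambda T)$. Then
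\[
\Delta:=\|x_t-x_{t-1}\|_\infty\le\frac H{\lambda T}\le\frac{\sqrt{\kappa_0}}2 .
\]
Let $p$ be the action distribution of $\pi_{t-1}$ at that state, so that $\KL(p\|p_{x_{t-1}})\le\kappa\le\kappa_0/4$. By \eqref{eq:gibbs}, Pinsker's inequality and \eqref{eq:smooth},
\begin{align*}
\KL(p\|p_{x_t})&=\KL(p\|p_{x_{t-1}})+\langle p_{x_{t-1}}-p,\,x_t-x_{t-1}\rangle+\KL(p_{x_{t-1}}\|p_{x_t})\\
&\le\kappa+\sqrt{2\kappa}\,\Delta+\tfrac12\Delta^2=\big(\sqrt\kappa+\Delta/\sqrt2\big)^2\le\kappa_0 .
\end{align*}
Thus $\pi_{t-1}$ satisfies \eqref{eq:basin} at temperature $\lambda_t$.

\textbf{3. Conclusion.} All rounds are successful with probability at least $1-\delta$. On this event, the returned policy satisfies $k_\pi\le\kappa$ on $\cS^\circ$. By \eqref{eq:gap}, its suboptimality is at most $\lambda H\kappa\le\epsilon$.

For the converse, divide the labels of Definition \ref{def:learner} by $\sigma$ and present them as the rewards of an MDP with $H=1$. At temperature $1/\sigma$, its optimal policy is $p_{F(s,\cdot)}$. By \eqref{eq:gap}, a policy is $(\kappa/\sigma)$-optimal exactly when it meets the requirement of Definition \ref{def:learner}.
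\end{proof}

\subsection{Analysis for Two-Layer Networks}
The following lemma is proved in Appendix \ref{app:relu}.

\begin{lemma}\label{lem:relu}
For $\xi,\delta\in(0,1)$, there are $\rho\ge1$ and $\zeta>0$, with $\rho$ and $1/\zeta$ polynomial in $d,m,B,1/\xi,1/\delta$, for which the following holds. Given an oracle for $g\in\cN(m,B)$ that is accurate to within $\zeta$ on the ball of radius $\rho$, a polynomial-time algorithm returns a two-layer ReLU network $\widehat g$ such that $\sup_{\|s\|_2\le1}|\widehat g(s)-g(s)|\le\xi$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
By Theorem \ref{thm:main}, it suffices to give a polynomial-time $(2\sigma_\lambda,\kappa,\delta/T)$-learner for the network policies. Fix an action $a_1$. The function $F(\cdot,a)-F(\cdot,a_1)$ is determined by the policy, so it is within $2/\mathsf p$ of $g_a-g_{a_1}\in\cN(2m,2B)$. The difference of two labels estimates it without bias and with variance at most $8\sigma_\lambda^2$. By the median of means, polynomially many labels give the value of $g_a-g_{a_1}$ at any point of $\cS$ to within $3/\mathsf p$, with any prescribed inverse polynomial failure probability.

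Apply Lemma \ref{lem:relu} to each $g_a-g_{a_1}$, with $\xi=\sqrt\kappa/2$ and failure probability $\delta/(2AT)$. Choose $\mathsf p\ge\max\{3\rho/\zeta,\rho,2/\xi\}$. In case (ii), the required oracle is available directly. In case (i), the networks are positively homogeneous, so we query at $s/\rho$ and multiply the answer by $\rho$. Take enough labels that all oracle answers are accurate with probability at least $1-\delta/(2T)$.

With probability at least $1-\delta/T$, all logit differences are then recovered to within $\xi+2/\mathsf p\le\sqrt\kappa$ on $\cS^\circ$. By \eqref{eq:smooth}, the resulting policy has divergence at most $\kappa/2$.
\end{proof}

\subsection{Analysis at a Single Temperature}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\cS=\cS^\circ=\{0,1\}^d$. An action either flips one coordinate or stays in place. The MDP indexed by $\theta\in\cS$ has reward $1$ at the state $\theta$ and reward $0$ elsewhere.

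At Hamming distance $D$ from $\theta$, the unregularized optimal value is $H\gamma^D$. Relative to staying, a flip toward $\theta$ raises the optimal Q-value by $\gamma^D$, and a flip away from $\theta$ lowers it by $\gamma^{D+1}$. Both amounts are at least $\gamma^{d+1}\ge\frac12$. Regularization raises each optimal Q-value by an amount in $[0,\lambda H\log A]=[0,\frac14]$. Hence the regularized differences have the same signs and magnitude at least $\frac14$. The $d$ logit differences at any one state thus have magnitude at least $1/(4\lambda)\ge1$, and their signs determine $\theta$. The median of means gives the learner.

No policy is $\frac1{16}$-optimal for two indices $\theta\ne\theta'$. Indeed,
\[
V^*_\lambda(s)-V^\pi_\lambda(s)\ge\max_aQ^*_\lambda(s,a)-\sum_a\pi(a|s)Q^*_\lambda(s,a)-\lambda\log A,
\]
and $\lambda\log A\le\frac1{24}$. Let $b$ be the probability that $\pi$ stays at the state $\theta$. Its suboptimality at that state is at least $\frac{1-b}4-\frac1{24}$ for the index $\theta$, and at least $\frac b4-\frac1{24}$ for the index $\theta'$. The sum of these bounds is $\frac16>\frac2{16}$.

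Finally, draw $\theta$ uniformly and couple the algorithm with its run on the MDP with zero rewards. The two runs agree unless the latter queries $\theta$, which has probability at most $N2^{-d}$. The output of the latter run is $\frac1{16}$-optimal for $\theta$ with probability at most $2^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Write $\pi^*=\pi_\lambda^*$ and $d^*=d_\mu^{\pi^*}$. Let $L(u)=\bE\widehat L(u)$ and
\[
K(u)=\bE_{s\sim d^*}\KL\big(\pi^*(\cdot|s)\|\pi_u(\cdot|s)\big).
\]

\textbf{1. The loss controls $K$.} Let $e_u(s,a)=r(s,a)+\gamma\bE_{s'}V_u(s')-Q_u(s,a)$. Telescoping along trajectories of $\pi^*$ gives $(1-\gamma)V_u(\mu)=\bE[V_u(s)-\gamma V_u(s')]$, where $s\sim d^*$, $a\sim\pi^*(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Expanding $V_u(s)$ by \eqref{eq:gibbs} with $p=\pi^*(\cdot|s)$ yields
\[
(1-\gamma)V_u(\mu)+\bE[e_u(s,a)]=(1-\gamma)V^*_\lambda(\mu)+\lambda K(u).
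\]
By Jensen's inequality and $d^*\le C\mu$, the expectation of the second term of \eqref{eq:loss} is at least $\bE[e_u(s,a)]$. Therefore
\begin{equation}\label{eq:lower}
L(u)\ge(1-\gamma)V_\lambda^*(\mu)+\lambda K(u)\qquad\text{for all }u.
\end{equation}

\textbf{2. Optimization.} We have $|V_{u^*}-V^*_\lambda|\le\zeta$. The variable $r+\gamma V^*_\lambda(s')$ has mean $Q^*_\lambda(s,a)$ and $L^2$ norm at most $1+\gamma\lambda\sigma_\lambda\le\lambda\sigma_\lambda$. As $C\ge1$,
\[
L(u^*)\le(1-\gamma)V^*_\lambda(\mu)+3C\zeta+C\lambda\sigma_\lambda\sqrt{A/n}.
\]
The function $V_u(s)$ is convex and $1$-Lipschitz in $u$, so $\widehat L$ is convex and $3C$-Lipschitz. The standard bound for projected stochastic subgradient descent gives $\bE L(\bar u)\le L(u^*)+3CR/\sqrt N$. Together with \eqref{eq:lower},
\begin{equation}\label{eq:K}
\lambda\,\bE K(\bar u)\le C\big(3R/\sqrt N+\lambda\sigma_\lambda\sqrt{A/n}+3\zeta\big).
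\end{equation}

\textbf{3. From $K$ to the value.} Fix $\pi=\pi_u$, and let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, which is symmetric and at most $\KL(p\|p')$. Put $M=2\sigma_\lambda\ge1$. Then $\log(1/\pi^*)=(V^*_\lambda-Q^*_\lambda)/\lambda\le M$, so $k_\pi\le M$. The elementary inequality $t\log t-t+1\le(2+M)(\sqrt t-1)^2$ holds for $0\le t\le e^M$. Applying it to $t=\pi/\pi^*$ gives
\[
\bE_{d^*}k_\pi\le(2+M)K(u).
\]
A sample of $d_\mu^\pi$ is the last state of a trajectory stopped at an independent geometric time. By data processing and the chain rule, $h^2(d^*,d_\mu^\pi)\le\KL(d^*\|d_\mu^\pi)\le HK(u)$. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ pointwise,
\[
\bE_{d_\mu^\pi}k_\pi\le2(2+M)K(u)+2MHK(u)\le8MHK(u).
\]
By \eqref{eq:gap}, $V^*_\lambda(\mu)-V^\pi_\lambda(\mu)=\lambda H\,\bE_{d^\pi_\mu}k_\pi\le16H^2\sigma_\lambda\,\lambda K(u)$. Substituting \eqref{eq:K} completes the proof.
\end{proof}

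\section{Conclusion}
We showed that, with a simulator, entropy-regularized episodic policy optimization is polynomially equivalent to learning the policy class uniformly from queries. Regularization allows the critic to cancel the errors of the current policy exactly, so the actor only ever has to fit optimal policies. For two-layer ReLU networks, this gives a polynomial-time algorithm outside the kernel regime.

Several questions remain. The learner in Theorem \ref{thm:relu} is not gradient descent, and the degree of its polynomial bound is large. Any better learner, including one for deeper networks, transfers to RL through Theorem \ref{thm:main}. We also do not know whether Theorem \ref{thm:single} has a polynomial-time counterpart beyond the kernel regime.

\appendix
\section{Proof of Lemma \ref{lem:relu}}\label{app:relu}
Following \cite{milli,ckm}, we measure the jumps of the gradient along a random line. Neurons that cross the line close together turn out to be nearly parallel, so they can be merged. All norms below are Euclidean.

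\textbf{1. Parameters.} Let $K=\max\{B,d,5m^2/\delta\}$ and $\eta=\xi/(164K^9)$. Let $\tau_j=j\eta$ range over the multiples of $\eta$ in $[-3K^2,3K^2]$, and let $G\le7K^2/\eta$ be their number. Put
\[
\beta=\frac1{KG},\qquad\zeta=\frac{\eta\beta}{2G\sqrt d},\qquad\rho=5K^3 .
\]
Draw independent standard Gaussian vectors $y,z\in\bR^d$, and let $x_j=y+\tau_jz$. For the analysis, define
\[
v_i=\frac{w_i}{\langle w_i,z\rangle},\qquad t_i=-\frac{\langle w_i,y\rangle+b_i}{\langle w_i,z\rangle},\qquad\ell_i(s)=\langle v_i,s-y\rangle-t_i .
\]
Then $\langle v_i,z\rangle=1$, $\ell_i(y+tz)=t-t_i$ and $\langle w_i,s\rangle+b_i=\langle w_i,z\rangle\ell_i(s)$. Since $(t)_+=(t+|t|)/2$, there is an affine function $g_0$ such that
\[
g=g_0+\sum_i\omega_i|\ell_i|,\qquad\omega_i=c_i|\langle w_i,z\rangle|/2 .
\]

\textbf{2. A good event.} Consider the following conditions:
\begin{enumerate}
\item[(a)] $\|y\|\le K$ and $\|z\|\le K$;
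\item[(b)] $|\langle w_i,z\rangle|\ge1/K$ for all $i$;
\item[(c)] $\|v_i-v_{i'}\|\le K|t_i-t_{i'}|$ for all $i,i'$;
\item[(d)] $|\langle w_i,x_j\rangle+b_i|>\beta$ for all $i,j$.
\end{enumerate}
By Markov's inequality, (a) fails with probability at most $2d/K^2\le2/K$. A Gaussian variable with standard deviation $\varsigma$ lies in $[-t,t]$ with probability at most $t/\varsigma$. Hence (b) and (d) each fail with probability at most $m/K$. Given $z$, the variable $t_i-t_{i'}$ is Gaussian with standard deviation $\|v_i-v_{i'}\|$, so (c) fails with probability at most $m^2/K$. The total is at most $5m^2/K\le\delta$.

The algorithm stops if (a) fails. Assume (a)--(d) from now on. Then $\|v_i\|\le K$, $|t_i|\le2K^2$, $\sum_i|\omega_i|\le K^2$ and $\|x_j\|\le4K^3$.

\textbf{3. Gradient jumps.} By (d), $g$ is affine on the ball of radius $\beta$ around $x_j$. Finite differences with step $\beta$ therefore give $\nabla g(x_j)$ to within $2\zeta\sqrt d/\beta=\eta/G$, using queries of norm at most $\rho$. Let $I_j=\{i:\tau_j<t_i<\tau_{j+1}\}$. These sets partition the neurons, and
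\[
\tfrac12\big(\nabla g(x_{j+1})-\nabla g(x_j)\big)=\sum_{i\in I_j}\omega_iv_i .
\]
Let $J_j$ be the estimate of this vector, whose error is at most $\eta/G$. The algorithm forms
\[
g_1(s)=\sum_j\psi_j(s),\qquad\psi_j(s)=\mathrm{sign}(\langle J_j,z\rangle)\,|\langle J_j,s-x_j\rangle| .
\]

\textbf{4. Error of one cell.} Fix $s$ with $\|s\|\le1$, so that $\|s-x_j\|\le\rho$. If $I_j$ is empty, then $|\psi_j(s)|\le\rho\eta/G$. Otherwise, let $v$ be one of the vectors $v_i$ with $i\in I_j$. Put $\bar\omega=\sum_{i\in I_j}\omega_i$ and $a_j=\sum_{i\in I_j}|\omega_i|$. By (c), $\|v_i-v\|\le K\eta$ for $i\in I_j$. Since $\ell_i(s)=\langle v_i,s-x_j\rangle+\tau_j-t_i$,
\[
\Big|\sum_{i\in I_j}\omega_i|\ell_i(s)|-\bar\omega|\langle v,s-x_j\rangle|\Big|\le2a_jK\eta\rho,\qquad e_j:=\|J_j-\bar\omega v\|\le a_jK\eta+\frac\eta G .
\]
If $\bar\omega\langle J_j,z\rangle>0$, then $\psi_j(s)$ is within $e_j\rho$ of $\bar\omega|\langle v,s-x_j\rangle|$. If not, then $|\bar\omega|\le|\langle J_j-\bar\omega v,z\rangle|\le Ke_j$, and the difference is at most $(2K|\bar\omega|+e_j)\rho\le3K^2e_j\rho$. Summing over the cells gives
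\[
|g(s)-g_0(s)-g_1(s)|\le\sum_j\Big(5K^3a_j\eta\rho+\frac{3K^2\eta\rho}G\Big)\le40K^8\eta .
\]

\textbf{5. The affine part.} Query $g$ at the origin and at the $d$ standard basis vectors, and subtract $g_1$. This gives the values of $g_0$ at these points to within $41K^8\eta$. Their affine interpolant $\widehat g_0$ is within $41(1+2\sqrt d)K^8\eta$ of $g_0$ on the unit ball. The function $\widehat g=\widehat g_0+g_1$ is a two-layer ReLU network of width $O(G)$, and on the unit ball
\[
|\widehat g-g|\le41(2+2\sqrt d)K^8\eta\le164K^9\eta=\xi .
\]
The algorithm makes $O(dG)$ queries and runs in polynomial time. \qed

\end{document}
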